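\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\diff{\,\mathrm{d}}
\def\exh{\mathrm{exh}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When does waiting improve the delay at every station of a polling model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polling server can lower the load-weighted mean delay by waiting at an empty station. We ask whether some station has to pay for this. We consider cyclic models with Poisson arrivals, general service and switchover times with finite second moments, and a server that serves exhaustively and cannot see the other queues. For deterministic switchover times, waiting can lower the mean delay at all stations simultaneously if and only if some station has load above $1/2$. In that case, an explicit timer improves all delays even in the increasing convex order; in the usual stochastic order this is never possible. For random switchover times, we give a necessary and sufficient condition for lowering all mean delays. With two stations, it holds as soon as one switchover time is non-deterministic. The proofs rest on a mixture formula for the delay distribution at each station.
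\end{abstract}

\section{Introduction}
\subsection{Model}
We use the polling model and the notation of Aurzada and Schwinn~\cite{AS}. One server visits the stations $1,\dots,N$ cyclically, where $N\geq2$. Station indices are reduced modulo~$N$ to $\{1,\dots,N\}$.

Messages reach station~$i$ in a Poisson stream of rate $\lambda_i>0$. Their lengths are positive and identically distributed, with mean~$b_i$, finite second moment and Laplace transform~$\hat B_i$. The load of the station is $\rho_i\coloneqq\lambda_ib_i$, and we assume $\rho_0\coloneqq\sum_i\rho_i<1$. The move from~$i$ to~$i+1$ takes a switchover time~$R_i\geq 0$ with mean~$r_i$ and finite variance, and we assume $r_0\coloneqq\sum_ir_i>0$. All arrival streams, message lengths and switchover times are independent.

The delay~$D_j$ is the steady-state time from the arrival of a message at station~$j$ to the start of its service. The papers~\cite{ABS,AS} determine cases in which waiting at an empty station lowers the average
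$$
\bar D=\sum_{j=1}^N\frac{\rho_j}{\rho_0}\,\E D_j .
$$
This average does not show how the gain is distributed. While the server waits at one station, messages pile up at all the others, so one suspects that the favoured station gains at their expense. Our question is when \emph{every} station can gain.

\subsection{Wait-and-see strategies}
Under a \emph{wait-and-see strategy}, the server works (first come, first served) whenever its present station is non-empty. At an empty station it may either wait or move on. This decision may use independent randomisation and everything the server has observed, including earlier visits and switchover times. It may not use the future, or the arrivals at another station since the server last left that station. We require a steady state: the cycles form a stationary ergodic sequence with finite mean length~$\E C$.

The \emph{exhaustive strategy} never waits. Its quantities carry the superscript `exh', and its mean delays are finite~\cite{takagi}. The four strategies of~\cite{AS} have a parameter $T_i\geq0$ for each station.
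\begin{itemize}
\item \textbf{Strategy~I} leaves station~$i$ when the waiting time in the current visit adds up to~$T_i$.
\item \textbf{Strategy~II} leaves when the station is empty and the visit has lasted at least~$T_i$.
\item \textbf{Strategy~III} does the same, but counts~$T_i$ from the first moment of the visit at which the station is empty.
\item \textbf{Strategy~IV} waits only at the start of a visit to an empty station, until the first arrival but for at most~$T_i$.
\end{itemize}
These four use no memory of earlier visits, so our class is larger than the one in~\cite{AS}.

\subsection{Overview of contents}
We obtain the following results.
\begin{itemize}
\item For every wait-and-see strategy, we express the distribution and the mean of each~$D_j$ through the state of the system while the server waits (Theorems~\ref{thm:mix} and~\ref{thm:mean}).
\item For deterministic switchover times, all mean delays can be lowered if and only if $\max_i\rho_i>\frac12$. The improvement then holds in the increasing convex order (Theorem~\ref{thm:det}). It cannot hold in the usual stochastic order, and Strategies~I and~III never lower all means (Theorem~\ref{thm:limits}).
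\item For general switchover times, all mean delays can be lowered if and only if a system of $N$ linear inequalities is solvable (Theorem~\ref{thm:general}). For $N=2$ the criterion is explicit, and each of Strategies~II and~IV succeeds whenever any strategy does (Theorem~\ref{thm:two}).
\end{itemize}
Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them.

\subsection{Related work}
Pek\"oz~\cite{pekoz} introduced Strategy~I for symmetric systems, and Aurzada, Beck and Scheutzow~\cite{ABS} computed~$\bar D$ for it in general. Aurzada and Schwinn~\cite{AS} treat Strategies~II--IV. For two stations and exponential message lengths, they show that Strategies~II and~IV lower~$\bar D$ if $\rho_1>\rho_2$ and the switchover times are deterministic, and also if the system is symmetric and the switchover times are not deterministic. Boxma, Schlegel and Yechiali~\cite{BSY} derive the individual delay distributions for two stations with a timer of type~IV at one of them. Cooper, Niu and Srinivasan~\cite{CNS} optimise, for each queue separately, a constant idle time during which service is forbidden.

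The closest result known to us is due to Borst~\cite{borst}. He shows that, under globally gated service, halting at a home station when the \emph{whole system} is empty improves every delay in the increasing convex order. Servers that halt in an empty system are also studied in~\cite{eisenberg,SG}. Such a server never waits while a message is present. Ours cannot see the other queues and does wait while messages are present there. We know of no earlier criterion for a simultaneous improvement in this situation.

Our backward recursion is the branching, or descendant set, method of~\cite{resing,KLS}, to which we add optional stopping. Lemma~\ref{lem:FC} is a form of the Fuhrmann--Cooper decomposition~\cite{FC}. The idea that prolonging short intervals can shorten residual times is familiar from bus holding~\cite{ON} and from the age of information~\cite{sun}.

\section{Results}\label{sec:results}
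\subsection{Basic theorems}
Let $f_i$ be the mean time per cycle that the server waits at station~$i$, and let $f_0\coloneqq\sum_if_i$. The server is idle a fraction $1-\rho_0$ of the time, so $\E C=(r_0+f_0)/(1-\rho_0)$.

While the server is at station~$i$, the \emph{age} $A_m$ is the time since it last left station~$i+m$. Thus $A_1\geq\dots\geq A_{N-1}$. We write~$\E_i$ for the expectation at a random point in time at which the server is waiting at~$i$. Terms with $f_i=0$ are omitted from all sums.

Fix the station~$j$ whose delay is to be computed; the sequences below depend on it. Let $[k]$ be the station $j-k$, and put
$$
\cN_i\coloneqq\{k\geq0:[k]=i\},\qquad \alpha_j\coloneqq\frac{1-\rho_j}{1-\rho_0}.
$$
For station~$i$ on its own, regarded as an M/G/1 queue, let $W_i$ be the stationary delay and $\gamma_i$ the Laplace transform of a busy period. Set $\chi_i(s)\coloneqq\lambda_i(1-\gamma_i(s))$. Define functions of $s\geq0$ by $\theta_k\coloneqq0$ for $k<0$, $\theta_0(s)\coloneqq\psi_0(s)\coloneqq s$, and
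$$
\eta_k\coloneqq\sum_{m=1}^{N-1}\theta_{k-m},\qquad
\theta_k\coloneqq\chi_{[k]}(\eta_k),\qquad
\psi_k\coloneqq\eta_k+\theta_k\qquad(k\geq1).
$$
Finally, let
$$
P_k\coloneqq\prod_{l=1}^k\E\,e^{-\psi_{l-1}R_{[l]}},\qquad
M_k\coloneqq\exp\Big(-\sum_{m=1}^{N-1}\theta_{k-m}A_m\Big),
$$
and $P_\infty\coloneqq\lim_kP_k$. Note that $P_0=M_0=1$.

\begin{thm}\label{thm:mix}
Under every wait-and-see strategy,
$$
\P(D_j\in\cdot\,)=\frac{r_0}{r_0+f_0}\,\P(D_j^{\exh}\in\cdot\,)
+\sum_{i=1}^N\frac{f_i}{r_0+f_0}\,\P(D_{ij}\in\cdot\,),
$$
where $D_{ij}$ is a non-negative random variable with
\begin{equation}\label{eq:Dij}
\E e^{-sD_{ij}}=\E e^{-sW_j}\sum_{k\in\cN_i}\frac{\psi_k(s)}{\alpha_js}\,P_k(s)\,\E_iM_k(s),\qquad s>0.
\end{equation}
\end{thm}

For the means we need $t_k\coloneqq\theta_k'(0)$ and $u_k\coloneqq\psi_k'(0)$. These depend only on the loads: $t_k=0$ for $k<0$, $t_0=u_0=1$, and
\begin{equation}\label{eq:tu}
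(1-\rho_{[k]})u_k=\sum_{m=1}^{N-1}t_{k-m},\qquad t_k=\rho_{[k]}u_k\qquad(k\geq1).
\end{equation}
Define
\begin{gather*}
K_{ij}\coloneqq\sum_{k\in\cN_i,\,k\geq1}u_k^2,\qquad
L_{ijm}\coloneqq\sum_{k\in\cN_i}u_kt_{k-m},\\
V_j\coloneqq\frac1{2r_0}\sum_{k\geq1}\Var(R_{[k]})\,u_{k-1}^2 .
\end{gather*}
The series converge by~\eqref{eq:sumu} below. The numbers $K_{ij}$ and $L_{ijm}$ are positive, and $V_j=0$ exactly when all switchover times are deterministic. With the Kronecker symbol $\delta_{ij}$, put
$$
\Gamma_{ij}(x)\coloneqq\frac{r_0}2\big[(1-2\rho_i)K_{ij}-\delta_{ij}\big]+\sum_{m=1}^{N-1}L_{ijm}x_m-V_j .
$$

\begin{thm}\label{thm:mean}
Under every wait-and-see strategy,
$$
\E D_j-\E D_j^{\exh}=\frac1{\alpha_j(r_0+f_0)}\sum_{i=1}^Nf_i\,\Gamma_{ij}(x_i),
$$
where $x_i$ has the components $x_{i,m}\coloneqq\E_iA_m-\sum_{l=i+m}^{i+N-1}r_l\in(-\infty,\infty]$.
\end{thm}

\begin{rem}
Let $N=2$ and $\beta_i\coloneqq\rho_i/(1-\rho_i)$. Then $L_{ij1}=(1-\rho_i)K_{ij}$ for all $i,j$, and for $i\neq j$,
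$$
K_{ij}=\frac1{(1-\rho_i)^2(1-\beta_1^2\beta_2^2)},\qquad
K_{jj}=\frac{\beta_i^2}{(1-\rho_j)^2(1-\beta_1^2\beta_2^2)}.
$$
In the notation of~\cite{AS}, $x_1=w_1+\tilde r_2-r_2$ and $x_2=w_2+\tilde r_1-r_1$. So the quantities $(f_i,w_i,\tilde r_i)$, computed there for~$\bar D$, determine both mean delays.
\end{rem}

\subsection{Is it worth waiting for every station?}
We say that \emph{all stations gain} under a strategy if $\E D_j<\E D_j^{\exh}$ for every~$j$. The next theorem is our main result. Note that, at station~$1$, the quantity $A_1+r_1$ is the time station~$2$ will have gone unattended if the server leaves now.

\begin{thm}\label{thm:det}
Let the switchover times be deterministic.
\begin{itemize}
\item[(a)] Let $\rho_1>\frac12$. Consider a wait-and-see strategy with $f_1>0$ that waits only at station~$1$, and only while
\begin{equation}\label{eq:rule}
A_1+r_1<\frac{r_0}{2(1-\rho_1)}.
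\end{equation}
Then
$$
\E\varphi(D_j)<\E\varphi(D_j^{\exh})
$$
for every station~$j$ and every non-constant, non-decreasing, convex function~$\varphi$ on $[0,\infty)$ for which the right-hand side is finite. One such strategy is to wait whenever station~$1$ is empty and~\eqref{eq:rule} holds.
\item[(b)] Let $\rho_i\leq\frac12$ for all~$i$. Then every wait-and-see strategy with $f_0>0$ has $\E D_j>\E D_j^{\exh}$ at each station~$j$ with $f_j=\min_if_i$.
\end{itemize}
\end{thm}

The threshold $\frac12$ does not depend on~$N$, on the other loads, or on the message length distributions. In case~(a), every finite moment of order at least one decreases at every station. For $N=2$, part~(a) covers Strategies~II and~IV with $T_2=0$ and
$$
0<T_1\leq T^*\coloneqq\frac{r_0(2\rho_1-1)}{2(1-\rho_1)}.
$$
The gain found in~\cite{AS} for $\rho_1>\rho_2$ therefore harms station~$2$ if $\rho_1\leq\frac12$, but can be shared with it if $\rho_1>\frac12$.

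Here is an informal explanation. The total fraction of idle time is fixed, so waiting replaces switching. A typical moment of switching comes after $r_0/2$ units of switching in its cycle, and the work arriving at station~$1$ inflates this time to $r_0/(2(1-\rho_1))$. A moment of waiting after a cycle without service comes after the full time~$r_0$, but with no inflation. The second number is smaller exactly when $\rho_1>\frac12$.

As an example, let $N=2$ and $r_0=\lambda_1=1$, let the messages at station~$1$ have constant length $0.9$, and use Strategy~IV with $T_1=T^*=4$ and $T_2=0$. In the limit $\lambda_2\to0$, Theorem~\ref{thm:mean} shows that $\E D_1$ falls from $4.55$ to about $4.42$, and $\E D_2$ from $45.5$ to about $44.68$.

Neither the order nor the type of strategy in part~(a) can be chosen freely.

\begin{thm}\label{thm:limits}
Let the switchover times be deterministic. Consider a wait-and-see strategy with $f_0>0$ and a station~$j$ with $f_j\leq f_0/2$; all stations except at most one satisfy this. Then
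\begin{itemize}
\item[(a)] $\P(D_j>r_0)>\P(D_j^{\exh}>r_0)$;
\item[(b)] if the strategy is Strategy~I or~III, then $\E D_j>\E D_j^{\exh}$.
\end{itemize}
\end{thm}

We turn to general switchover times. Let $\underline r_l$ be the essential infimum of~$R_l$, and let $\underline x_i$ have the components $\underline x_{i,m}\coloneqq-\sum_{l=i+m}^{i+N-1}(r_l-\underline r_l)$.

\begin{thm}\label{thm:general}
The following statements are equivalent.
\begin{itemize}
\item[(i)] All stations gain under some wait-and-see strategy.
\item[(ii)] Some wait-and-see strategy with $f_0>0$ has $\E D_j\leq\E D_j^{\exh}$ for all~$j$.
\item[(iii)] There are $p_1,\dots,p_N\geq0$ with $\sum_ip_i\Gamma_{ij}(\underline x_i)<0$ for all~$j$.
\end{itemize}
They hold whenever $\max_i\rho_i>\frac12$.
\end{thm}

\begin{thm}\label{thm:two}
Let $N=2$. All stations gain under some wait-and-see strategy if and only if $\max(\rho_1,\rho_2)>\frac12$ or a switchover time is non-deterministic. In that case, this is achieved by Strategy~II and by Strategy~IV, for suitable $T_1$ and~$T_2$.
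\end{thm}

So the criterion of~\cite{AS} for symmetric systems holds for both stations separately, and without any symmetry, as long as both loads are at most~$\frac12$. The effect of arbitrarily little randomness is special to $N=2$; see Remark~\ref{rem:three}. We do not know whether the improvement in the increasing convex order extends to random switchover times when $\max_i\rho_i>\frac12$.

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the basic theorems}
\subsubsection{Preparations}
The functions $\theta_k,\psi_k$ $(k\geq0)$ and $\eta_k$ $(k\geq1)$ are Laplace exponents of non-zero subordinators, because this class is closed under sums and compositions. In particular, $\theta_k(s)\leq t_ks$ and $\psi_k(s)\leq u_ks$. If $\psi_k$ has drift~$d$ and L\'evy measure~$\Pi$, then $\psi_k(s)/(u_ks)$ is the transform of the probability law with mass $d/u_k$ at zero and density $\Pi(y,\infty)/u_k$. This law has mean $v_k/(2u_k)$, where $v_k\coloneqq-\psi_k''(0)$.

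Put $\Theta_k\coloneqq\sum_{p\leq k}\theta_p$ and $\sigma_k\coloneqq\sum_{p\leq k}t_p$. Then
\begin{equation}\label{eq:window}
\psi_k=\Theta_k-\Theta_{k-N},\qquad u_k=\sigma_k-\sigma_{k-N}\qquad(k\geq0),
\end{equation}
so sums over $\cN_i$ telescope. By~\eqref{eq:tu}, $\sigma_n\leq1+\rho_0\sigma_n$ for all~$n$. Hence $\sigma_\infty$ is finite, and~\eqref{eq:tu} gives $\sigma_\infty=1+\rho_0\sigma_\infty-\rho_j$. Therefore
\begin{equation}\label{eq:sumu}
\sum_{k\in\cN_i}u_k=\sigma_\infty=\alpha_j\qquad\text{for every }i.
\end{equation}
In the same way, $\sum_{k\in\cN_i}v_k=-\sum_p\theta_p''(0)\eqqcolon v$ does not depend on~$i$.

For $k\in\cN_i$ we also have
\begin{equation}\label{eq:r0}
\sum_{l=1}^kr_{[l]}\psi_{l-1}+\sum_{m=1}^{N-1}\theta_{k-m}\sum_{l=i+m}^{i+N-1}r_l=r_0\Theta_{k-1}.
\end{equation}
Indeed, for $0\leq p<k$, the coefficient of~$\theta_p$ on the left is $\sum_{l=p+1}^{p+N}r_{[l]}=r_0$. The terms with $l\leq k$ come from the first sum and the others from the second.

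Let $I_j$ be the intervisit time of station~$j$, that is, the time from a departure of the server to its return.

\begin{lem}\label{lem:FC}
Under every wait-and-see strategy,
$$
\E e^{-sD_j}=\E e^{-sW_j}\;\frac{f_j+(1-\E e^{-sI_j})/s}{\alpha_j(r_0+f_0)}.
$$
\end{lem}

\begin{proof}
Let $Z(t)$ be the work at station~$j$ plus, if the server is absent, the time until it returns. This is the delay of a message arriving at time~$t$. It does not depend on later arrivals at~$j$, so by PASTA its stationary law is that of~$D_j$.

The process is zero while the server waits at~$j$ and decreases at unit rate otherwise. It jumps by a message length at each arrival, and from $0$ to an intervisit time at each departure of the server. The mean rate of change of $e^{-sZ(t)}$ is zero, so
$$
s\Big(\E e^{-sD_j}-\frac{f_j}{\E C}\Big)
=\lambda_j\big(1-\hat B_j(s)\big)\E e^{-sD_j}+\frac{1-\E e^{-sI_j}}{\E C}.
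$$
Now use $(1-\rho_j)\E C=\alpha_j(r_0+f_0)$ and the Pollaczek--Khinchine formula $\E e^{-sW_j}=(1-\rho_j)s/(s-\lambda_j(1-\hat B_j(s)))$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mix}}
Call a typical visit to station~$j$ visit~$0$ and number the earlier visits backwards, so that visit~$k$ is to station~$[k]$. For $k\geq1$, let $\Phi_k$ be the expectation of~$M_k$ with the ages taken at the end of visit~$k$. The intervisit time before visit~$0$ is the age~$A_1$ at the end of visit~$1$ plus an independent switchover time. Hence $\E e^{-sI_j}=P_1\Phi_1$.

We follow the system from the end of visit $k+1$ to the end of visit~$k$. Write $i=[k]$.

\paragraph{The switchover.}
On arrival at~$i$, let $A_0$ be the intervisit time that has just ended. Then $(A_0,\dots,A_{N-1})$ is the vector $(A_1,\dots,A_{N-1},0)$ from the end of visit $k+1$, with an independent copy of~$R_{[k+1]}$ added to every entry. Since $\sum_{m=0}^{N-1}\theta_{k-m}=\psi_k$, on arrival we have
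$$
\E\big[e^{-\theta_kA_0}M_k\big]=\Phi_{k+1}\,\E e^{-\psi_kR_{[k+1]}}.
$$

\paragraph{The first busy period.}
The server's behaviour since it left~$i$ did not depend on the arrivals there. So, given its earlier observations, it finds a Poisson number of messages with mean $\lambda_iA_0$. The time needed to empty the station then has conditional transform $z\mapsto e^{-A_0\chi_i(z)}$. This time is added to all ages, whose coefficients in~$M_k$ sum to~$\eta_k$, and $\chi_i(\eta_k)=\theta_k$. Thus the last display is also the expectation of~$M_k$ at the end of the first busy period.

\paragraph{The rest of the visit.}
Measure real time from the end of the first busy period. Let $X_i(t)$ be the real time a server staying at~$i$ needs to accumulate waiting time~$t$, including any busy period started by then. This is $t$ plus a compound Poisson process of busy periods. So $X_i$ is a subordinator with exponent $z+\chi_i(z)$, independent of the past.

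The total waiting time~$\tau$ of the visit is a stopping time for the filtration generated by~$X_i$, the past and the randomisation. It has mean $f_i<\infty$, and the visit ends at time $X_i(\tau)$. The martingale
$$
e^{-\eta_kX_i(t)}+\psi_k\int_0^te^{-\eta_kX_i(y)}\diff y
$$
is bounded by $1+\psi_k\tau$ up to time~$\tau$. Optional stopping gives
\begin{equation}\label{eq:step}
\Phi_k=\Phi_{k+1}\,\E e^{-\psi_kR_{[k+1]}}-\psi_k\,\E\int M_k\diff t,
\end{equation}
where the integral runs over the waiting periods of visit~$k$. In steady state, the last expectation is $f_i\E_iM_k$.

\paragraph{Iteration.}
Multiply~\eqref{eq:step} by~$P_k$ and sum over~$k$. We have $\Phi_k\to1$, because $\theta_k(s)\to0$ and the law of the ages at the end of visit~$k$ depends only on~$[k]$. Therefore
\begin{equation}\label{eq:I}
\E e^{-sI_j}=P_\infty-\sum_{k\geq1}f_{[k]}\,\psi_kP_k\,\E_{[k]}M_k .
\end{equation}
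In particular, $P_\infty$ is the transform of $I_j^{\exh}$. Insert~\eqref{eq:I} into Lemma~\ref{lem:FC}. The term $(1-P_\infty)/s$ gives the exhaustive component, and the term~$f_j$ supplies the summand $k=0$ in~\eqref{eq:Dij}.

It remains to note that~\eqref{eq:Dij} is the transform of a probability law. Each of $\psi_k/(u_ks)$, $P_k$ and $\E_iM_k$ is such a transform, and the weights $u_k/\alpha_j$ sum to one by~\eqref{eq:sumu}.
\qed

\subsubsection{Proof of Theorem~\ref{thm:mean}}
The product $P_\infty$ represents $I_j^{\exh}$ as a sum of independent variables with means $r_{[l]}u_{l-1}$ and variances $r_{[l]}v_{l-1}+\Var(R_{[l]})u_{l-1}^2$. So $I_j^{\exh}$ has mean $r_0\alpha_j$ and variance $r_0v+2r_0V_j$. Lemma~\ref{lem:FC} yields
$$
\alpha_j(\E D_j^{\exh}-\E W_j)=\frac{r_0\alpha_j^2}2+\frac v2+V_j,
$$
which also shows that $v<\infty$. From~\eqref{eq:Dij} and~\eqref{eq:r0} we get
$$
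\alpha_j(\E D_{ij}-\E W_j)=\frac v2+\sum_{k\in\cN_i}u_k\mu_k,
$$
where
$$
\mu_k\coloneqq\sum_{l=1}^kr_{[l]}u_{l-1}+\sum_{m}t_{k-m}\E_iA_m=r_0\sigma_{k-1}+\sum_mt_{k-m}x_{i,m}.
$$
Subtracting,
\begin{equation}\label{eq:raw}
\alpha_j(\E D_{ij}-\E D_j^{\exh})=\sum_{k\in\cN_i}u_k\mu_k-\frac{r_0\alpha_j^2}2-V_j .
\end{equation}
By~\eqref{eq:window},
$$
\alpha_j^2=\sum_{k\in\cN_i}(\sigma_k^2-\sigma_{k-N}^2)=\sum_{k\in\cN_i}u_k(2\sigma_{k-1}+2t_k-u_k).
$$
Consequently,
$$
2\sum_{k\in\cN_i}u_k\sigma_{k-1}-\alpha_j^2=\sum_{k\in\cN_i}u_k(u_k-2t_k)=(1-2\rho_i)K_{ij}-\delta_{ij}.
$$
So~\eqref{eq:raw} equals $\Gamma_{ij}(x_i)$, and the claim follows from Theorem~\ref{thm:mix}.
\qed

\subsection{Proofs of the `every station' results}
\subsubsection{Preparations}
\begin{lem}\label{lem:col}
For every~$j$ we have $\sum_i(1-2\rho_i)K_{ij}\geq1$, with equality if and only if $N=2$.
\end{lem}

\begin{proof}
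Since $1-2\rho=(1-\rho)^2-\rho^2$, equation~\eqref{eq:tu} shows that the sum equals
$$
\sum_{k\geq1}\big[(t_{k-1}+\dots+t_{k-N+1})^2-t_k^2\big]\geq\sum_{k\geq1}(t_{k-1}^2-t_k^2)=1 .
$$
As $t_k>0$ for all $k\geq0$, equality holds exactly for $N=2$.
\end{proof}

For $q\geq0$, let \emph{Strategy~IV$_q$} be the following variant of Strategy~IV. If the server finds a station empty after an intervisit time~$I$, it starts the timer with probability~$e^{-qI}$ and otherwise moves on. The case $q=0$ is Strategy~IV.

\begin{lem}\label{lem:steady}
Strategies~I--III, Strategy~IV$_q$ and the strategy named at the end of Theorem~\ref{thm:det}(a) have a steady state.
\end{lem}

\begin{proof}
We use Harris' theorem in the following form~\cite{HM}. Suppose a Markov kernel~$Q$ satisfies $Qh\leq h/2+c$ for a function $h\geq0$, and on each sublevel set of~$h$ it dominates a fixed non-zero measure. Then $Q$ has a unique invariant law, and $h$ is integrable under it.

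For the listed strategies, the ages at successive departures from station~$1$ form a Markov chain, and the waiting time per visit is at most a constant~$T$. The derivation of~\eqref{eq:step} did not use stationarity. Given ages~$a$ at the end of visit~$k$, it yields
$$
\E[e^{-sI_j}\mid a]\geq P_kM_k-T\sum_l\psi_l .
$$
Subtracting from one, dividing by~$s$ and letting $s\to0$, we get
\begin{equation}\label{eq:drift}
\E[I_j\mid a]\leq u_ka_1+(r_0+NT)\alpha_j .
\end{equation}
Take $j=2$ and $k=nN+1$. The age~$A_1$ after $n$ cycles is at most~$I_2$, and $u_k\to0$. So for large~$n$, the $n$-step kernel satisfies the drift condition with $h(a)=a_1$.

Consider the event that in the next cycle the server meets no message and, for Strategy~IV$_q$, starts every timer. On this event, the new ages are a fixed function of the switchover times of that cycle. Given those times, the probability of the event has a positive lower bound, uniformly over bounded sets of initial ages. This gives the minorisation for one step, and hence for $n$ steps.

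The $n$-step kernel thus has a unique invariant law, which is then the unique invariant law of the chain, and is ergodic. By~\eqref{eq:drift}, $\E C\leq\E I_1+\E I_2<\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:det}}
\paragraph{Part (a).}
By Theorem~\ref{thm:mix}, it suffices to prove $\E\varphi(D_{1j})<\E\varphi(D_j^{\exh})$. We write both laws as mixtures over $k\in\cN_1$ with the same weights $u_k/\alpha_j$, and compare them term by term.

Let $\xi_k$ have the transform
$$
\E e^{-sW_j}\,\frac{\psi_k(s)}{u_ks}\,e^{-r_0\Theta_{k-N}(s)}.
$$
Let $U$ be uniform on $[0,1]$, let $X_1$ be the subordinator introduced above, and for $k\geq1$ let $H_k$ be a subordinator with exponent~$\eta_k$. Take all of these independent.

We begin with the exhaustive strategy. Letting $k\to\infty$ in~\eqref{eq:r0} gives $P_\infty=e^{-r_0\Theta_\infty}$. By~\eqref{eq:window},
$$
1-P_\infty=\sum_{k\in\cN_1}e^{-r_0\Theta_{k-N}}\big(1-e^{-r_0\psi_k}\big)
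=r_0\sum_{k\in\cN_1}\psi_k\,e^{-r_0\Theta_{k-N}}\,\E e^{-Ur_0\psi_k}.
$$
For $k\geq1$ in $\cN_1$, the function $\psi_k=\eta_k+\chi_1(\eta_k)$ is the exponent of $H_k\circ X_1$. By Lemma~\ref{lem:FC}, component~$k$ of $D_j^{\exh}$ is therefore
\begin{equation}\label{eq:compexh}
\xi_k+H_k\big(X_1(Ur_0)\big).
\end{equation}

Next consider $D_{1j}$. Put $Y_m\coloneqq r_0+A_m-\sum_{l=m+1}^{N}r_l$. This is $r_0$ plus the time spent at stations since the server left station $1+m$. Hence $0\leq Y_m\leq Y_1=A_1+r_1$. By~\eqref{eq:r0},
$$
P_kM_k=e^{-r_0\Theta_{k-N}}\exp\Big(-\sum_{m=1}^{N-1}\theta_{k-m}Y_m\Big).
$$
Realise $H_k=\sum_mG_m$ with independent subordinators~$G_m$ of exponents~$\theta_{k-m}$. Let $(Y_m)$ have its law under~$\E_1$, independently of everything else. Then component $k\geq1$ of~$D_{1j}$ is
\begin{equation}\label{eq:compwait}
\xi_k+\sum_mG_m(Y_m)\leq\xi_k+H_k(Y_1).
\end{equation}

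Define $g(y)\coloneqq\E\varphi(\xi_k+H_k(y))$. This function has three properties.
\begin{itemize}
\item It is finite, since it is monotone, $\E g(X_1(Ur_0))<\infty$, and $X_1(Ur_0)$ is unbounded.
\item It is convex. Indeed, the increments of~$\varphi$ are non-decreasing and $H_k$ has stationary independent non-negative increments, so $g(y+z)-g(y)$ is non-decreasing in~$y$ for every $z>0$.
\item It is strictly increasing, since $\varphi$ is eventually strictly increasing, $\xi_k$ contains the unbounded summand~$W_j$, and $H_k$ is non-zero.
\end{itemize}
Condition~\eqref{eq:rule} says that $Y_1<r_0/(2(1-\rho_1))=\E X_1(Ur_0)$. Jensen's inequality now gives
$$
\E g(Y_1)<g\big(\E X_1(Ur_0)\big)\leq\E g\big(X_1(Ur_0)\big).
$$
So $\varphi$ has a strictly smaller mean under~\eqref{eq:compwait} than under~\eqref{eq:compexh}.

The component $k=0$ occurs only for $j=1$. It is $W_1$ for $D_{11}$ and $W_1+Ur_0$ for $D_1^{\exh}$, so it is ordered in the same direction. Summing over~$k$ proves the inequality.

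The strategy named in the theorem has a steady state by Lemma~\ref{lem:steady}. With positive probability the server meets no message in a cycle, and it then waits for the time $T^*>0$. Hence $f_1>0$.

\paragraph{Part (b).}
If $f_i>0$, then $x_{i,m}>0$, because $A_m$ includes the elapsed part of the current visit. Moreover, $V_j=0$ and $(1-2\rho_i)K_{ij}\geq0$. If $f_j$ is minimal, Lemma~\ref{lem:col} gives
\begin{align*}
\sum_if_i\Gamma_{ij}(x_i)&>\frac{r_0}2\Big[\sum_if_i(1-2\rho_i)K_{ij}-f_j\Big]\\
&\geq\frac{r_0f_j}2\Big[\sum_i(1-2\rho_i)K_{ij}-1\Big]\geq0 .
\end{align*}
Theorem~\ref{thm:mean} completes the proof.
\qed

\subsubsection{Proof of Theorem~\ref{thm:limits}}
\paragraph{Part (a).}
Let $F$ be the distribution function of~$W_j$ and $\bar F\coloneqq r_0^{-1}\int_0^{r_0}F(y)\diff y$. Write $c\coloneqq\alpha_j(r_0+f_0)$. By Lemma~\ref{lem:FC}, $D_j$ is distributed as $W_j$ plus an independent variable with mass $f_j/c$ at zero and density $\P(I_j>y)/c$. Since $I_j\geq r_0$,
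$$
\P(D_j\leq r_0)=\frac{f_jF(r_0)+r_0\bar F}{\alpha_j(r_0+f_0)},\qquad
\P(D_j^{\exh}\leq r_0)=\frac{\bar F}{\alpha_j}.
$$
The claim is thus $f_jF(r_0)<f_0\bar F$, and it suffices to show $\bar F>F(r_0)/2$.

By the Pollaczek--Khinchine formula, $F/(1-\rho_j)$ is the renewal function of a terminating renewal process, counting the renewal at zero. Conditioning on the first renewal after~$y$ shows that $F(r_0)-F(y)\leq F(r_0-y)$ for $0\leq y\leq r_0$. This inequality is strict near $y=0$, because $F$ is continuous on $[0,\infty)$ and $F(0)>0$. Integration over~$y$ gives $F(r_0)<2\bar F$.

\paragraph{Part (b).}
Under Strategies~I and~III, the part of a visit after the first busy period is independent of the ages at the end of that busy period. Hence $\E_iA_m$ exceeds the mean of~$A_m$ at that moment.

This mean is a sum of mean switchover times, mean visit lengths $\rho_l\E C+f_l$, and the mean first busy period $\rho_i\E I_i/(1-\rho_i)$. Here $\E I_i=\alpha_i(r_0+f_0)-f_i\geq\alpha_ir_0$, since $\alpha_i\geq1$. So every summand is at least as large as under the exhaustive strategy. Consequently, $\E_iA_m$ exceeds the mean of~$A_m$ on leaving~$i$ under the exhaustive strategy.

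For the exhaustive strategy, \eqref{eq:step} gives $P_k\Phi_k=P_\infty$ for $k\geq1$. Differentiating at zero and using the comparison just made, we obtain $\mu_k>r_0\alpha_j$ for $k\geq1$. Also $\mu_0=0$. By~\eqref{eq:raw} and~\eqref{eq:sumu},
$$
\Gamma_{ij}(x_i)>r_0\alpha_j\Big(\frac{\alpha_j}2-\delta_{ij}\Big).
$$
Therefore $\sum_if_i\Gamma_{ij}(x_i)>r_0\alpha_j(\alpha_jf_0/2-f_j)\geq0$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:general}}
Statement~(i) forces $f_0>0$ and so implies~(ii). If~(ii) holds, then $x_{i,m}>\underline x_{i,m}$ whenever $f_i>0$. Hence
$$
\sum_if_i\Gamma_{ij}(\underline x_i)<\sum_if_i\Gamma_{ij}(x_i)\leq0,
$$
which is~(iii) with $p_i=f_i$.

Assume~(iii). For $q\geq0$ and $\eps>0$, use Strategy~IV$_q$ with
$$
T_i\coloneqq\frac{\eps p_i}{\E e^{-(\lambda_i+q)I_i^{\exh}}}.
$$
Fix~$q$ and let $\eps\to0$. By~\eqref{eq:I} and~\eqref{eq:sumu},
\begin{equation}\label{eq:weak}
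0\leq\E e^{-sI_i^{\exh}}-\E e^{-sI_i}\leq f_0\alpha_is .
\end{equation}
As $f_0\leq\sum_iT_i\to0$, the law of $I_i$ converges weakly to that of~$I_i^{\exh}$. Given~$I_i$, the timer is started with probability $e^{-(\lambda_i+q)I_i}$. It follows that
$$
\frac{f_i}\eps=\E e^{-(\lambda_i+q)I_i}\;\frac{1-e^{-\lambda_iT_i}}{\lambda_i\eps}\longrightarrow p_i .
$$

On arrival at~$i$ we have $A_m\leq I_i-\sum_{l=i}^{i+m-1}\underline r_l$, and waiting ends at most $T_i$ later. With $\underline r_0\coloneqq\sum_l\underline r_l$, this gives, for $p_i>0$,
$$
0\leq x_{i,m}-\underline x_{i,m}\leq T_i+\frac{\E\big[I_ie^{-(\lambda_i+q)I_i}\big]}{\E e^{-(\lambda_i+q)I_i}}-\underline r_0 .
$$
As $\eps\to0$, the quotient converges to the same quotient for~$I_i^{\exh}$. As $q\to\infty$, that limit tends to the essential infimum of~$I_i^{\exh}$. This infimum is~$\underline r_0$, because with positive probability all $N$ switchover times are nearly minimal and the other stations are found empty.

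Hence $\eps^{-1}\sum_if_i\Gamma_{ij}(x_i)$ is arbitrarily close to $\sum_ip_i\Gamma_{ij}(\underline x_i)<0$ if we take first $q$ large and then $\eps$ small. Theorem~\ref{thm:mean} gives~(i).

Finally, if $\rho_i>\frac12$, then $\Gamma_{ij}(\underline x_i)<0$ for all~$j$, so~(iii) holds with the $i$th unit vector.
\qed

\subsubsection{Proof of Theorem~\ref{thm:two}}
The condition is necessary by Theorem~\ref{thm:det}(b). For sufficiency, consider Strategy~II or~IV. Here $x_i$ is a scalar, and we first show that
\begin{equation}\label{eq:xT}
x_i\leq T_i .
\end{equation}
Let $h_i(I)$ be the expected waiting time in a visit to~$i$ after an intervisit time~$I$. For $T_i>0$ it is positive. It is non-increasing in~$I$, since more initial work means less waiting. Write $I_i=I'+R$, where $R$ is the last switchover time and is independent of~$I'$. Chebyshev's covariance inequality gives
$$
\E_iR=\frac{\E[R\,h_i(I'+R)]}{\E\,h_i(I'+R)}\leq\E R .
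$$
As $A_1\leq R+T_i$ while the server waits, \eqref{eq:xT} follows.

\paragraph{A load above one half.}
Let $\rho_1>\frac12$, say, and take $T_2=0$ and $0<T_1<T^*$. Then $f_1>0$, and for $j=1,2$,
$$
\Gamma_{1j}(x_1)\leq(1-\rho_1)K_{1j}(x_1-T^*)<0 .
$$

\paragraph{A non-deterministic switchover time.}
Now $V_j>0$, and the equality case of Lemma~\ref{lem:col} gives
$$
\Gamma_{1j}(0)+\Gamma_{2j}(0)=-2V_j<0\qquad(j=1,2).
$$
Take $T_i\coloneqq\eps/\E e^{-\lambda_iI_i^{\exh}}$. Under both strategies, the server waits for the full time~$T_i$ if it finds the station empty and no message arrives within~$T_i$. It does not wait at all if the first message it finds is longer than~$T_i$. Hence
$$
e^{-\lambda_i(I+T_i)}\leq\frac{h_i(I)}{T_i}\leq e^{-\lambda_iI}+\P(\text{message length at $i$}\leq T_i).
$$
Together with~\eqref{eq:weak}, this shows $f_i/\eps=\E h_i(I_i)/\eps\to1$ as $\eps\to0$. By~\eqref{eq:xT},
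$$
\limsup_{\eps\to0}\;\frac1\eps\sum_if_i\Gamma_{ij}(x_i)\leq-2V_j<0 .
$$
In both cases, Theorem~\ref{thm:mean} shows that both stations gain.
\qed

\begin{rem}\label{rem:three}
Let $N\geq3$ and fix loads with $\max_i\rho_i<\frac12$. If $p$ is a probability vector and $p_j$ is its smallest entry, then
$$
\sum_ip_i(1-2\rho_i)K_{ij}-p_j>0 .
$$
For $p_j>0$ this follows from the strict inequality in Lemma~\ref{lem:col}, and for $p_j=0$ it is obvious. By compactness, the maximum of the left-hand side over~$j$ is bounded away from zero. So condition~(iii) of Theorem~\ref{thm:general} fails when all $(r_l-\underline r_l)/r_0$ and $\Var(R_l)/r_0^2$ are small enough.
\end{rem}

\end{document}
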